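# On the Constant in the Quadratic Convergence of the Conjugate Gradient Reset Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cycle of $q\ge n$ Fletcher–Reeves steps in $n$ variables is known to square the error up to a constant. That constant is estimated here in the worst case over starting points and over strongly convex functions with Lipschitz Hessian and condition number at most $\kappa$. For $q=n$ and fixed $\kappa\ge2$ it equals $(\kappa-1)^n$ up to powers of $n$. For large $\kappa$, its growth as $n\to\infty$ changes from exponential to polynomial at a reset period asymptotic to $\pi^2n\sqrt\kappa/(e\ln^2\kappa)$. The upper bounds allow the inaccurate searches of Kawamura and Volz, and the lower bounds hold with exact searches.

## I. Introduction

Like one Newton–Raphson step, one cycle of the conjugate gradient reset method squares the error. This was established by Cohen [4]; see also [11]. It was extended to inaccurate searches by Klessig and Polak [9] for the Polak–Ribière method, by Kawamura and Volz [8] for the Fletcher–Reeves method, and by Lenard [10]. The theorem of [8] reads the same for every reset period $q\ge n$. Its constant is unspecified, and its proof loses a factor at each step of the cycle. We ask how large the constant really is, and how long a cycle must be to make it moderate. We know of no earlier answer to either question.

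For $\kappa>1$ let $\mathcal F(n,\kappa)$ be the class of three times continuously differentiable $f:\mathbb R^n\to\mathbb R$ whose Hessian $Q$ satisfies
$$I\preceq Q(x)\preceq\kappa I,\qquad \|Q(x)-Q(y)\|\le\|x-y\|\qquad\text{for all }x,y.$$
The two constants equal to one only fix the units of $x$ and $f$. Let $z$ be the minimizer and $g_i$ the gradient at $x_i$. A *cycle* of length $q$ starts with $p_0=-g_0$ and sets, for $0\le i<q$,
$$x_{i+1}=x_i+\alpha_ip_i,\qquad p_{i+1}=-g_{i+1}+\beta_ip_i,\qquad \beta_i=\|g_{i+1}\|^2/\|g_i\|^2. \tag{1.1}$$
A cycle that reaches $z$ stays there. It is *admissible* if
$$\alpha_i>0,\qquad f(x_{i+1})\le f(x_i),\qquad |\langle g_{i+1},p_i\rangle|\le\min\{1,\|p_i\|\}\,\|g_i\|^2. \tag{1.2}$$
This includes exact searches. It also includes the searches of [8, Section III], with the stopping test in its two-sided form [8, (2.7)]. Define
$$h(n,q,\kappa)=\sup\frac{\|x_q-z\|}{\|x_0-z\|^2},$$
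the supremum being over $f\in\mathcal F(n,\kappa)$, $x_0\ne z$, and admissible cycles. Let $h_0\le h$ be the same supremum for exact searches. For one Newton–Raphson step the ratio is at most $1/2$, whatever $n$ and $\kappa$ are.

In Section II the error of a cycle is bounded by a Chebyshev problem on $n$ short intervals. In Section III it is shown that $h(n,n,\kappa)$ is polynomially bounded in $n$ if and only if $\kappa\le2$, and otherwise grows like $(\kappa-1)^n$. In Section IV it is shown that, for large $\kappa$ and then large $n$, the period needed to remove the exponential growth is asymptotic to
$$q_*(n,\kappa)=\frac{\pi^2}{e}\,\frac{n\sqrt\kappa}{\ln^2\kappa}. \tag{1.3}$$

The closest earlier work concerns rounding errors in linear problems. Greenbaum [7] interpreted a perturbed recurrence as an exact one for a matrix with eigenvalues in short intervals. Chen [2], iterating a construction of Paige [14], recently gave a simple dilation that does this, and Section II applies his dilation to the nonlinear cycle. Sinha [17] used interpolation to study polynomials of degree $n$ on such intervals. Musco, Musco, and Sidford [13] showed that approximation on about $\log\kappa\,\log(1/\delta)$ intervals of radius $\delta$ can require a degree of order at least $\kappa^{1/5}$. What is added here is a sharp asymptotic solution of the extremal problem that governs $h$, together with smooth functions on which the nonlinear cycle is as slow as the polynomials predict.

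Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$, unless stated otherwise. For compact $E\subset(0,\infty)$ we write
$$m_q(E)=\min\Big\{\max_{t\in E}|R(t)|:\ \deg R\le q,\ R(0)=1\Big\}.$$

## II. An Upper Bound for the Error of One Cycle

Consider an admissible cycle with $g_0,\dots,g_q\ne0$, and put $r=\|x_0-z\|$ and $A=Q(z)$. Define
$$Q_i=\int_0^1Q(x_i+t\alpha_ip_i)\,dt,\qquad u_i=\frac{p_i}{\|g_i\|^2},\qquad \theta_i=\langle g_{i+1},u_i\rangle,\qquad v_i=\frac{g_i}{\|g_i\|}.$$
In this section, terms with a negative index are zero. From (1.1),
$$u_i=u_{i-1}-\frac{g_i}{\|g_i\|^2},\qquad g_{i+1}=g_i+\alpha_iQ_ip_i,\qquad \langle g_i,u_i\rangle=\theta_{i-1}-1. \tag{2.1}$$
The bounds on $Q$ and the monotonicity of $f(x_i)$ give
$$\|x_i-z\|\le\sqrt\kappa\,r,\qquad \|g_i\|\le\kappa r,\qquad \|g_i\|\le\sqrt\kappa\,\|g_j\|\quad(j\le i). \tag{2.2}$$
We first show that the $v_i$ nearly obey the Lanczos recurrence.

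*Lemma 2.1:* Suppose $q\kappa^{3/2}r\le1/4$. Put
$$a_i=\frac1{\alpha_i}+\frac{\beta_{i-1}}{\alpha_{i-1}},\qquad b_i=\frac{\sqrt{\beta_i}}{\alpha_i},\qquad H_i=b_i\langle v_i,v_{i+1}\rangle.$$
Then for $0\le i<q$,
$$Av_i=-b_{i-1}v_{i-1}+a_iv_i-b_iv_{i+1}+\phi_i,\qquad \|\phi_i\|\le Cqr, \tag{2.3}$$
$$|H_i-H_{i-1}|\le Cq^3r. \qquad\square\tag{2.4}$$

*Proof:* By (2.1) and (2.2),
$$\beta_i\le\kappa,\qquad \|Q_i-A\|\le\sqrt\kappa\,r,\qquad \|p_i\|\le\|g_i\|^2\sum_{j\le i}\|g_j\|^{-1}\le q\sqrt\kappa\,\|g_i\|.$$
Hence $|\theta_i|\le\|p_i\|\le q\kappa^{3/2}r\le1/4$. The identity $\alpha_i\langle p_i,Q_ip_i\rangle=(1+\theta_i-\theta_{i-1})\|g_i\|^2$ then gives $1/\alpha_i\le2\kappa^2q^2$.

Apply $A$ to $g_i=-p_i+\beta_{i-1}p_{i-1}$ and use (2.1). This yields (2.3) with
$$\phi_i=\big[(Q_i-A)p_i-\beta_{i-1}(Q_{i-1}-A)p_{i-1}\big]/\|g_i\|.$$

Next, $H_i=\langle g_i,g_{i+1}\rangle/(\alpha_i\|g_i\|^2)$. Thus $H_0=-\theta_0/\alpha_0$, which proves (2.4) for $i=0$. For $i\ge1$, (2.1) gives
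$$\begin{aligned}
\|g_i\|^2\langle Q_iu_i,u_{i-1}\rangle&=H_i+(\theta_i-\theta_{i-1})/\alpha_i,\\
\|g_i\|^2\langle Q_{i-1}u_{i-1},u_i\rangle&=H_{i-1}+\beta_{i-1}(\theta_{i-1}-\theta_{i-2})/\alpha_{i-1}.
\end{aligned}$$
The left sides differ by at most $Cq^2r$, and the terms containing $\theta$ are at most $Cq^3r$ in modulus. Q.E.D.

Let $\Lambda_\delta$ be the set of real numbers within distance $\delta$ of an eigenvalue of $A$.

*Theorem 2.1:* There is a constant $C_0=C_0(\kappa)$ such that, whenever $\delta=C_0q^5r\le1/2$, every admissible cycle satisfies
$$\|x_q-z\|\le C_0\,m_q(\Lambda_\delta)\,r. \qquad\square$$

*Proof:* We may assume that no $g_i$ vanishes and that $C_0$ is large enough for Lemma 2.1 to apply. We carry out the dilation of [2, Section 5] with the bounds (2.3) and (2.4).

Let $V=[v_0,\dots,v_q]$, and write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. Let $T$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{q-1},0$ and off-diagonal $-b_0,\dots,-b_{q-1}$. Let $P=\operatorname{diag}(1,\dots,1,0)$. Note that $MP=PMP$ for every upper triangular $M$. By (2.3), $\|(AV-VT)P\|\le Cq^2r$.

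The matrix $K=TU-UT$ is upper triangular, and $K-K^T=TV^TV-V^TVT$. Therefore
$$K_{ij}=\langle v_i,\phi_j\rangle-\langle\phi_i,v_j\rangle\quad(i<j<q),\qquad K_{ii}=H_i-H_{i-1}\quad(i<q),$$
so that $\|KP\|\le Cq^3r$.

Put $N=(I+U)^{-1}$, $S=I-N$, and $D=VN$. Then
$$D^TD=N+N^T-N^TN=I-S^TS.$$
Hence $\|S\|\le1$, $\|D\|\le1$, and $\|N\|\le2$. Let $W$ be obtained by stacking the blocks $D,DS,\dots,DS^q$. Since $S^{q+1}=0$, we have $W^TW=I$. Moreover,
$$TS-ST=NKN,\qquad AD-DT=(AV-VT)N-DKN,$$
$$ADS^k-DS^kT=(AD-DT)S^k+D\sum_{j<k}S^j(TS-ST)S^{k-1-j}.$$
Multiply these on the right by $P$. With $\mathcal A=\operatorname{diag}(A,\dots,A)$, it follows that $Y=(\mathcal AW-WT)P$ has norm at most $Cq^5r$.

Let $W_0=WP$. The matrix $W_0^TY=W_0^T\mathcal AW_0-PTP$ is symmetric. Hence so is
$$B=\mathcal A-YW_0^T-W_0Y^T(I-W_0W_0^T).$$
We have $BWP=WTP$ and $\|B-\mathcal A\|\le2\|Y\|$. For $C_0$ large, the spectrum of $B$ therefore lies in $\Lambda_\delta\subset[1/2,\kappa+1/2]$.

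Let $\tilde g_i$ be $\|g_i\|$ times column $i$ of $W$. These vectors are mutually orthogonal, and
$$B\tilde g_i=(\tilde g_i-\tilde g_{i+1})/\alpha_i+\beta_{i-1}(\tilde g_i-\tilde g_{i-1})/\alpha_{i-1}\qquad(i<q).$$
So $\tilde g_i=R_i(B)\tilde g_0$, where $R_i$ has degree $i$ and $R_i(0)=1$. In particular, $\tilde g_q$ is orthogonal to $\tilde g_0,B\tilde g_0,\dots,B^{q-1}\tilde g_0$.

If $\deg R\le q$ and $R(0)=1$, then $R(B)\tilde g_0-\tilde g_q$ is orthogonal to $\tilde g_q$ in the inner product defined by $B^{-1}$. Hence $\|\tilde g_q\|_{B^{-1}}\le\|R(B)\tilde g_0\|_{B^{-1}}$, and
$$\|x_q-z\|\le\|g_q\|\le\sqrt{2\kappa+1}\;m_q(\Lambda_\delta)\,\|g_0\|.$$
The result follows from $\|g_0\|\le\kappa r$. Q.E.D.

## III. The Constant for the Reset Period $n$

The lower bounds come from disturbing only the first direction of a cycle. Crowder and Wolfe [5] and Powell [15] showed that a wrong first direction can destroy finite termination on a quadratic. We need a quantitative form of this fact.

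Let $n\ge2$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $1<\lambda_1<\dots<\lambda_n<\kappa$. Let $d\in(0,1]$ be a lower bound for the distances between the numbers $1,\lambda_1,\dots,\lambda_n,\kappa$. Choose $\sigma_j$ with $1\le|\sigma_j|\le2$ and $\sum\sigma_j=0$, and put $w=n^{-1/2}(\sigma_1,\dots,\sigma_n)$. Starting from $\hat g_0=n^{-1/2}(1,\dots,1)$ and $\hat u_{-1}=\epsilon w$, define
$$\hat u_i=\hat u_{i-1}-\frac{\hat g_i}{\|\hat g_i\|^2},\qquad \hat g_{i+1}=\hat g_i+\tau_iA\hat u_i,\qquad \tau_i=\frac1{\langle\hat u_i,A\hat u_i\rangle}. \tag{3.1}$$
By induction, $\langle\hat g_i,\hat u_{i-1}\rangle=0$ and $\langle\hat g_i,\hat u_i\rangle=-1$. Thus the points $y_i=A^{-1}\hat g_i$ are produced by exact searches along the $\hat u_i$ on the quadratic $F(y)=\frac12\langle y,Ay\rangle$.

*Lemma 3.1:* If $0<\epsilon\le cd$, then no $\hat g_i$ vanishes. Moreover, there are closed intervals $J_j\subset(1,\kappa)$, of length at least $\epsilon/(2n)$ and lying within $2\kappa\epsilon/n$ of $\lambda_j$, whose union $J$ satisfies
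$$\|\hat g_q\|\ge c\,n^{-1/2}\,m_q(J)\qquad\text{for all }q. \qquad\square\tag{3.2}$$

*Proof:* We use a conserved quadratic form, similar to the resolvent integrals of the discrete Neumann system [12]. Fix $t>0$ outside the spectrum, and put $Z=(A-tI)^{-1}$. For vectors $g,u$ and scalars $R,S$ let
$$\mathcal I=a_{11}R^2-2a_{12}RS+a_{22}S^2,$$
$$a_{11}=\langle u,AZu\rangle,\qquad a_{12}=t\langle g,Zu\rangle-\tfrac12,\qquad a_{22}=t\langle g,Zg\rangle.$$
Put $\omega=Ru-Sg$ and $\omega'=RAu-tSg$. Since $AZ=I+tZ$,
$$\mathcal I=t\langle\omega,Z\omega\rangle+R^2\|u\|^2+RS, \tag{3.3}$$
$$\mathcal I=t^{-1}\langle\omega',Z\omega'\rangle-t^{-1}R^2\langle u,Au\rangle+RS\,(2\langle g,u\rangle+1). \tag{3.4}$$

Suppose $\langle g,u\rangle=0$, and replace $(u,S)$ by $(u-g/\|g\|^2,\ S-R/\|g\|^2)$. Then $\omega$ is unchanged, and the changes in the last two terms of (3.3) cancel.

Suppose instead $\langle g,u\rangle=-1$, and replace $(g,R)$ by $(g+\tau Au,\ R_+)$, where $\tau=1/\langle u,Au\rangle$ and $R_+=R+\tau tS$. Then $\omega'$ is unchanged, and the last two terms of (3.4) change by $-(R_++R)S$ and $(R_++R)S$.

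So both operations preserve $\mathcal I$, for all $R$ and $S$. Both act on $(R,S)$ with determinant one. Hence they also preserve $\mathcal D=a_{11}a_{22}-a_{12}^2$.

Run these operations along (3.1), starting from $(g,u,R,S)=(\hat g_0,\hat u_{-1},1,0)$. When $g=\hat g_i$, the value of $R$ is $R_i(t)$ for a polynomial $R_i$ with $\deg R_i\le i$ and $R_i(0)=1$.

Define $J_j$ by the condition
$$1\le\zeta\le2,\qquad\text{where}\quad \zeta=\frac{\epsilon\sigma_j\lambda_j}{n(\lambda_j-t)}.$$
It has the stated length and position, and its distance from the spectrum is at least $\epsilon/(2n)$. For $t\in J_j$ the eigenvalues other than $\lambda_j$ are at distance at least $d/2$. Separating the $j$th term in each of the initial coefficients, we find that
$$a_{11}/(\epsilon\sigma_j),\qquad a_{12}+\tfrac12,\qquad \epsilon\sigma_ja_{22}$$
all differ from $\zeta$ by at most $C\epsilon/d$. So $\mathcal D$ differs from $\zeta-1/4$ by at most $C\epsilon/d$, and $\mathcal D\ge1/2$. Also $\mathcal I$ equals the initial $a_{11}$, so $|\mathcal I|\le C\epsilon$.

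When $g=\hat g_i$ we have $|a_{22}|\le2\kappa n\|\hat g_i\|^2/\epsilon$. The identity
$$a_{22}\,\mathcal I=(a_{22}S-a_{12}R)^2+\mathcal DR^2$$
now gives $R_i(t)^2\le Cn\|\hat g_i\|^2$ on $J$. Since $R_i\not\equiv0$, this shows inductively that $\hat g_i\ne0$, and it proves (3.2). Q.E.D.

In the sequel $\chi$ is a fixed smooth function that equals $1$ near $0$ and vanishes on $[1,\infty)$. The derivatives of $x\mapsto\chi(\|x\|)$ have operator norms bounded independently of $n$. We also use the fact that exact cycles for $f(x)$ and for $s^{-2}f(sy)$ correspond under $x=sy$.

For a positive definite $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$, let
$$\Delta(A)=\max_j\prod_{i\ne j}\Big|1-\frac{\lambda_j}{\lambda_i}\Big|.$$

*Theorem 3.1—(The $n$-Step Constant):* Let $n\ge2$ and $\kappa>1$.

1) For every $f\in\mathcal F(n,\kappa)$, admissible cycles of length $n$ satisfy
$$\limsup_{x_0\to z}\frac{\|x_n-z\|}{\|x_0-z\|^2}\le Cn^5\Delta(Q(z)).$$

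2) For every diagonal $A$ with distinct eigenvalues in $(1,\kappa)$, there is a smooth $f\in\mathcal F(n,\kappa)$ with $Q(z)=A$ for which, with exact searches, this upper limit is at least $cn^{-3/2}\Delta(A)$.

3) The uniform constants satisfy
$$cn^{-3/2}(\kappa-1)^{n-1}\le h_0(n,n,\kappa)\le h(n,n,\kappa)\le Cn^6\max\{1,\kappa-1\}^{n-1}. \qquad\square$$

*Proof:* The polynomial $\prod_i(1-t/\lambda_i)$ shows that
$$m_n(\Lambda_\delta)\le\delta\,\max_j\prod_{i\ne j}\big(|1-\lambda_j/\lambda_i|+\delta\big).$$
With Theorem 2.1 this proves 1). If $\delta=C_0n^5r\le1/(2n)$, the right side is at most $2\delta\max\{1,\kappa-1\}^{n-1}$. Otherwise (2.2) gives $\|x_n-z\|\le\sqrt\kappa\,r\le Cn^6r^2$. This proves the upper bound in 3).

For 2), fix $A$ and let $\epsilon\to0$ in Lemma 3.1. The constants in the $O$ terms below may depend on $A$ and $n$. Let $j$ attain the maximum in $\Delta(A)$. Take as interpolation nodes the two endpoints of $J_j$ and one point from each other $J_i$. At $t=0$, the two Lagrange basis polynomials belonging to $J_j$ have modulus at most $(2\kappa n+o(1))/(\epsilon\Delta(A))$, while the others are $O(1)$. Hence $m_n(J)\ge c\epsilon\Delta(A)/n$ for small $\epsilon$, and by (3.2),
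$$\|y_n\|\ge c\,\epsilon\,n^{-3/2}\Delta(A). \tag{3.5}$$

We now reproduce (3.1), to second order, with a cubic. Put
$$l(y)=\langle\hat g_0,Ay\rangle,\qquad \psi(y)=l(y)^2\Big(\langle w,y\rangle-\tfrac23\langle w,y_0\rangle\,l(y)\Big).$$
Then $l(y_0)=1$ and $\nabla\psi(y_0)=w$. Let
$$f(x)=F(x)-c_1\psi(x)\chi(\|x\|/d).$$
By homogeneity, $c_1=c_1(\kappa)>0$ can be chosen so that the third derivative of $f$ has norm at most $1$. The Hessian then stays within $d$ of $A$. Thus $f\in\mathcal F(n,\kappa)$, $z=0$, and $Q(z)=A$.

Start at $x_0=sy_0$ with $s=\epsilon/c_1$. On any bounded set, $s^{-2}f(sy)=F(y)-\epsilon\psi(y)$ for small $\epsilon$.

For $\epsilon=0$, (3.1) is the ordinary conjugate gradient method. In that case $\hat g_0,\dots,\hat g_{n-1}$ are nonzero, because $\hat g_0$ has a component along each of $n$ distinct eigenvalues, and $\hat g_1,\dots,\hat g_n$ are orthogonal to $\hat g_0$. By smooth dependence on $\epsilon$, we have $l(y_i)=O(\epsilon)$ for $1\le i\le n$. Hence $\epsilon\nabla\psi=O(\epsilon^2)$ within distance $O(\epsilon)$ of these points.

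We claim that the exact cycle for $F-\epsilon\psi$ has iterates $y_i+O(\epsilon^2)$ for $i\le n$, and directions $u_i=\hat u_i+O(\epsilon^2)$ for $i<n$. This holds for $i=0$, since the first gradient is $\hat g_0-\epsilon w=-\hat u_0$, of squared norm $1+O(\epsilon^2)$. If it holds for $i$, the directional derivative at step length $\tau_i$ along $u_i$ is $O(\epsilon^2)$. By strong convexity the exact search ends at $y_{i+1}+O(\epsilon^2)$. The gradient there is $\hat g_{i+1}+O(\epsilon^2)$, and (2.1) gives the claim for $u_{i+1}$ when $i+1<n$.

Thus $x_n=s(y_n+O(\epsilon^2))$, while $\|x_0\|\le s$. Now (3.5) proves 2). Finally, let $\lambda_n\to\kappa$ and $\lambda_1,\dots,\lambda_{n-1}\to1$ in 2) to obtain the lower bound in 3). Q.E.D.

## IV. The Critical Reset Period

For long cycles an expansion in $\epsilon$ is not enough, and we reproduce (3.1) exactly.

*Lemma 4.1:* In the setting of Lemma 3.1, if $0<\epsilon\le cd$, then for every $q\ge1$,
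$$h_0(n,q,\kappa)\ge\frac{c\,m_q(J)}{\epsilon\sqrt n}. \qquad\square$$

*Proof:* We have $F(y_i)-F(y_{i+1})=\tau_i/2$. Also $\|\hat u_0\|^2\le2$, so $\tau_0\ge1/(2\kappa)$. By convexity, $F(y)\ge F(y_0)-\|y-y_0\|$. Hence the origin and all of $y_1,y_2,\dots$ lie at distance at least $1/(4\kappa)$ from $y_0$.

Let $g^*=-\hat u_0/\|\hat u_0\|^2$, so that $\|g^*-\hat g_0\|\le4\epsilon$. Put
$$\tilde F(y)=F(y)+\langle g^*-\hat g_0,\ y-y_0\rangle\,\chi(8\kappa\|y-y_0\|).$$
The second and third derivatives of the added term have norm at most $s=C\epsilon$. If $s\le d$, then $f(x)=s^2\tilde F(x/s)$ belongs to $\mathcal F(n,\kappa)$ and has minimizer $0$.

The gradient of $\tilde F$ is $g^*$ at $y_0$, and $\hat g_i$ at $y_i$ for $i\ge1$. Since $-g^*/\|g^*\|^2=\hat u_0$, strict convexity and (2.1) show that the exact cycle for $\tilde F$ from $y_0$ is $y_0,y_1,\dots,y_q$. So the cycle for $f$ is $x_i=sy_i$. It has $\|x_0\|\le s$ and $\|x_q\|\ge s\|\hat g_q\|/\kappa$. Now apply (3.2). Q.E.D.

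It remains to decide when $m_q$, on $n$ short intervals, falls below their length. Put $\ell=\ln\kappa$. For the rest of this section, $o(1)$ denotes a quantity that tends to zero when first $n\to\infty$ and then $\kappa\to\infty$, uniformly in the sets and degrees considered. Constants in $O$ terms are absolute.

Let $E$ be a finite union of nondegenerate compact intervals. Let $\nu_E$ be its equilibrium measure, and $G_E$ the Green function of its complement with pole at infinity. We use three standard facts.

(a) If $E\subset(0,\infty)$, then $m_q(E)\ge e^{-qG_E(0)}$. This is the Bernstein–Walsh inequality [16].

(b) There is a conformal map $\Phi_E$ of the upper half-plane $\mathbb H$ onto the half-strip $\Pi=\{\xi+iy:0<\xi<\pi,\ y>0\}$ less finitely many bounded vertical slits standing on its base. It is continuous up to $\mathbb R$, with $\operatorname{Im}\Phi_E=G_E$, and $\operatorname{Re}\Phi_E(t)=\pi\nu_E((-\infty,t])$ for real $t$ [6].

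(c) Let $E_0\subset(0,\infty)$ be such a union, and let $T$ be its Chebyshev polynomial of degree $q$, scaled so that $\max_{E_0}|T|=1$. Then $E=T^{-1}([-1,1])$ contains $E_0$ and lies in its convex hull. Each gap of $E_0$ has $\nu_E$-measure at most $1/q$, and $|T(0)|=\cosh(qG_E(0))$ [3, Section 2].

We estimate $G_E(0)$ by the length–area method [1]. A multiple $Z_\kappa$ of
$$\int_1^t\frac{dt'}{\sqrt{t'(t'-1)(\kappa-t')}}$$
maps $\mathbb H$ conformally onto a rectangle $(0,L)\times(0,\pi)$. It sends $[1,\kappa]$ to the bottom, $(-\infty,0]$ to the top, and $[0,1]$ and $[\kappa,\infty)$ to the two sides. The length $L=L(\kappa)$ increases with $\kappa$. By the classical asymptotics of complete elliptic integrals,
$$L(\kappa)-\ln(16\kappa)\to0\qquad(\kappa\to\infty). \tag{4.1}$$

Given $E\subset[1,\kappa]$, put
$$\gamma=G_E(0),\qquad \kappa'=\coth^2(\gamma/2),\qquad L'=L(\kappa').$$
Then $G_{[1,\kappa']}(0)=\gamma$, so $\kappa'\le\kappa$. Also $\gamma\ge2/\sqrt{\kappa'}$, with asymptotic equality as $\kappa'\to\infty$.

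The inverse of $\Phi_{[1,\kappa']}$ is $\omega\mapsto\frac12(\kappa'-1)(\cosh\gamma-\cos\omega)$. Following it by $Z_{\kappa'}$ gives a conformal map $\Omega$ of $\Pi$ onto $(0,L')\times(0,\pi)$, with
$$\rho(\omega):=|\Omega'(\omega)|=a\,|\cosh\gamma-\cos\omega|^{-1/2}. \tag{4.2}$$
The constant $a$ is fixed by $\int_0^\gamma\rho(iy)\,dy=\pi$, which gives $\sqrt2\le a\le2$ when $\gamma\le1$.

The map $\Psi=\Omega\circ\Phi_E\circ Z_\kappa^{-1}$ takes the first rectangle injectively into the second. It sends the top to the top, each side into the corresponding side, and $Z_\kappa(E)$ to the bottom. Comparing areas,
$$\iint|\Psi'|^2\le\pi L'. \tag{4.3}$$
The next two lemmas use (4.3) in opposite directions.

*Lemma 4.2:* Let $\lambda_j=Z_\kappa^{-1}((j-\frac12)L/n)$ and $\epsilon=\exp(-2\pi^2n/\ell^2)$. For large $n$, Lemmas 3.1 and 4.1 apply, and
$$G_J(0)\le(2e+o(1))/\sqrt\kappa. \qquad\square$$

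*Proof:* On $[1,\kappa]$ the map $Z_\kappa$ is Hölder continuous with exponent $1/2$, and its derivative is at least $c$. So we may take $d=c/n^2$, and the two lemmas apply for large $n$.

Take $E=J$ and $v=\operatorname{Im}\Psi$. Cut the first rectangle into $n$ cells of width $L/n$. The map
$$Z\mapsto\sin\big(\pi n(Z-Z_\kappa(\lambda_j))/L\big)$$
takes the $j$th cell onto the upper half of an ellipse with major semiaxis $\cosh(\pi^2n/L)$. The set $Z_\kappa(J_j)$ is exponentially close to the middle of the base of the cell. Its image is therefore an interval $J'\subset[-1,1]$ of length at least $c\epsilon$.

The transplanted $v$ equals $0$ on $J'$ and $\pi$ on the elliptic arc. Extend it by $\pi$ to the rest of $\mathbb H$. On the half-ellipse,
$$G_{J'}\le M:=\pi^2n/L+\ln(1/\epsilon)+C.$$
Now $\Phi_{J'}$ maps $\mathbb H\cap\{G_{J'}<M\}$ onto $(0,\pi)\times(0,M)$, and there $v$ rises by $\pi$ along each vertical segment. By the Cauchy–Schwarz inequality and conformal invariance, the Dirichlet integral of $v$ over the cell is at least $\pi^3/M$.

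Summing over the cells and using (4.3), we obtain $n\pi^3/M\le\pi L'$, that is,
$$\frac1{L'}\le\frac1L+\frac2{\ell^2}+\frac Cn.$$
Hence $L'\ge L-2-o(1)$. By (4.1), $\kappa'\ge(1-o(1))\kappa/e^2$, which gives the assertion. Q.E.D.

*Lemma 4.3:* Let $E_0\subset[1,\kappa]$ be a union of at most $n$ nondegenerate closed intervals, each of length at most $e^{-s}$, where $s\ge0$. Let $q\ge q_*(n,\kappa)$, and let $E$ be the set in (c). Put
$$S=\min\{s,\ n\ell^{-3/2}\},\qquad x=\frac{S\ell^2}{2\pi^2n}.$$
Then
$$\gamma=G_E(0)\ge(2-o(1))\,\kappa^{-1/2}\,e^{(1-o(1))x}. \qquad\square\tag{4.4}$$

*Proof:* Since $x\le\sqrt\ell$, (4.4) is clear if $\kappa'\le\sqrt\kappa$. It is also clear if $S\le\ln n$, for then $x=o(1)$. We may thus assume $\kappa'>\sqrt\kappa$ and $S_1:=S-\ln n>0$. For large $\kappa$ we then have $\gamma\le1$ and $\ell/2\le L'\le L$.

Let $\Lambda$ be the set of midpoints of the given intervals, and let
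$$U=\{t\in\mathbb H:\operatorname{dist}(t,\Lambda)<1/n\}.$$
Let $A_{\rm in}$ and $A_{\rm out}$ be the areas of the images of $U$ and $\mathbb H\setminus U$ under $\Omega\circ\Phi_E$.

First consider $A_{\rm out}$. The set $Z_\kappa(U)$ lies below a height $\varepsilon_n$ that depends only on $n$ and $\kappa$ and tends to zero as $n\to\infty$. Each horizontal segment above that height is mapped by $\Psi$ to a curve of length at least $L'$. By the Cauchy–Schwarz inequality,
$$A_{\rm out}\ge(\pi-\varepsilon_n)L'^2/L. \tag{4.5}$$

Next consider $A_{\rm in}$. Call $\xi\in(0,\pi)$ *regular* if no slit stands at $\xi$ and $\Phi_E^{-1}(\xi)\in E_0$. By (b) and (c), the other $\xi$ have Lebesgue measure at most $\pi n/q$. By (4.2), $\rho(\xi)=O(1/(\gamma+\xi))$. Also $q\gamma\ge2q_*/\sqrt\kappa\ge n/\ell^2$. So the integral of $\rho$ over the irregular points is
$$O\big(\ln(1+\pi n/(q\gamma))\big)=O(\ln\ell).$$
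Since $\int_0^\pi\rho\,d\xi=L'$, the integral $B$ of $\rho$ over the regular points is $(1-o(1))L'$.

Above each regular $\xi$ erect the open vertical segment $\Gamma_\xi$ of height $\vartheta/\rho(\xi)$, where $\vartheta=\ell^{-1/4}$. We have
$$|\cos(\xi+iy)-\cos\xi|\le\cosh y-1+|\sin\xi|\sinh y,\qquad \sin^2\xi\le2(\cosh\gamma-\cos\xi).$$
With (4.2), these show that $\rho=(1+O(\vartheta))\rho(\xi)$ on $\Gamma_\xi$. Let $k(\xi)$ be the length of $\Gamma_\xi\cap\Phi_E(U)$. Then
$$A_{\rm in}\ge(1-o(1))\int_{\rm regular}\rho(\xi)^2k(\xi)\,d\xi. \tag{4.6}$$

Let $X_1$ be the set of regular $\xi$ with $\Gamma_\xi\subset\Phi_E(U)$, and let $X_2$ be the set of the other regular $\xi$. Put $B_j=\int_{X_j}\rho\,d\xi$. The contribution of $X_1$ to the integral in (4.6) is $\vartheta B_1$.

For $X_2$, truncate the function $\ln\operatorname{dist}(t,\Lambda)$ to the range $[-S,-\ln n]$. The result equals $-S$ on $E_0$ and $-\ln n$ on $\mathbb H\setminus U$. Its Dirichlet integral over $\mathbb H$ is at most $\pi nS_1$, as is seen by integrating over a half-annulus about each point of $\Lambda$. After transplantation by $\Phi_E$, it rises by $S_1$ along $\Gamma_\xi\cap\Phi_E(U)$ for each $\xi\in X_2$. Multiply by $\rho(\xi)$, integrate over $X_2$, and apply the Cauchy–Schwarz inequality:
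$$(S_1B_2)^2\le\pi nS_1\int_{X_2}\rho(\xi)^2k(\xi)\,d\xi.$$

Since $S_1B/n=O(\ell^{-1/2})$, we have $\vartheta\ge2S_1B/(\pi n)$ for large $\kappa$. Also $B^2-B_2^2\le2BB_1$. Hence the integral in (4.6) is at least
$$\vartheta B_1+\frac{S_1B_2^2}{\pi n}\ge\frac{S_1B^2}{\pi n}. \tag{4.7}$$

By (4.3), $A_{\rm in}+A_{\rm out}\le\pi L'$. Insert (4.5)–(4.7) and divide by $\pi L'^2$ to get
$$\frac1{L'}\ge\frac{1-\varepsilon_n/\pi}{L}+(1-o(1))\frac{S_1}{\pi^2n}=\frac1L+\frac{(2-o(1))x-o(1)}{\ell^2}.$$
Since $L/\ell\to1$ and $x\le\sqrt\ell$, this gives $L'\le L-(2-o(1))x+o(1)$. Now (4.4) follows from (4.1) and $\gamma\ge2/\sqrt{\kappa'}$. Q.E.D.

*Lemma 4.4:* Let $0<\eta<1$. Let $\kappa$ be sufficiently large in terms of $\eta$, and $n$ sufficiently large in terms of $\eta$ and $\kappa$. If $q\ge(1+\eta)q_*(n,\kappa)$, then every set $E_0$ as in Lemma 4.3 satisfies
$$m_q(E_0)\le2e^{-(1+\eta/2)s}. \qquad\square$$

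*Proof:* By (c), $m_q(E_0)\le2e^{-q\gamma}$. By (1.3) and (4.4),
$$q\gamma\ge(1+\eta)(1-o(1))\,\frac{2\pi^2n}{e\ell^2}\,e^{(1-o(1))x}.$$

If $s\le n\ell^{-3/2}$, the inequality $e^y\ge ey$ gives $q\gamma\ge(1+\eta)(1-o(1))s\ge(1+\eta/2)s$.

If $n\ell^{-3/2}<s\le4n\ell$, then $x=\sqrt\ell/(2\pi^2)$. For large $\kappa$ it follows that $q\gamma\ge6n\ell\ge3s/2$.

If $s>4n\ell$, use $\prod_{\lambda\in\Lambda}(1-t/\lambda)^2$, where $\Lambda$ is again the set of midpoints. Its degree is at most $2n\le q$, and on $E_0$ it is at most $e^{-2s}\kappa^{2n}\le e^{-3s/2}$. Q.E.D.

We can now locate the change from exponential to polynomial growth.

*Theorem 4.1—(Critical Reset Period):* For every $\eta\in(0,1)$ there is a $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ there is an $n_0$ such that, for all $n\ge n_0$:

1) If $1\le q\le(1-\eta)q_*(n,\kappa)$, then
$$h_0(n,q,\kappa)\ge\exp(\eta n/\ln^2\kappa).$$

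2) If $q\ge(1+\eta)q_*(n,\kappa)$, then
$$h(n,q,\kappa)\le Cq^5.$$
In this case there is also a $c_2=c_2(\kappa,\eta)>0$ such that every admissible cycle on $f\in\mathcal F(n,\kappa)$ with $\|x_0-z\|\le c_2q^{-25/\eta}$ satisfies the Newton–Raphson bound
$$\|x_q-z\|\le\tfrac12\|x_0-z\|^2. \qquad\square$$

*Proof:* For 1), take $\epsilon$ and $J$ from Lemma 4.2. Then
$$qG_J(0)\le(1-\eta)(1+o(1))\frac{2\pi^2n}{\ell^2}\le(1-\eta/2)\ln(1/\epsilon).$$
By (a) and Lemma 4.1,
$$h_0(n,q,\kappa)\ge cn^{-1/2}\epsilon^{-\eta/2}=cn^{-1/2}\exp(\pi^2\eta n/\ell^2).$$
This proves 1) for large $n$.

For 2), let $r=\|x_0-z\|$, $\delta=C_0q^5r$, and $\delta_0=1/(\kappa+2)$. If $\delta>\delta_0$, then (2.2) gives $\|x_q-z\|\le\sqrt\kappa\,r\le Cq^5r^2$.

Suppose $\delta\le\delta_0$. Dividing $\Lambda_\delta$ by $1-\delta_0$ does not change $m_q$. It produces a union of at most $n$ intervals in $[1,\kappa+1]$, each of length at most $3\delta\le1$. For large $\kappa$ we have $q\ge(1+\eta/2)q_*(n,\kappa+1)$. Lemma 4.4, applied with $\eta/2$ and $\kappa+1$, and Theorem 2.1 give
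$$\|x_q-z\|\le2C_0\,r\,(3C_0q^5r)^{1+\eta/4}.$$
The right side is at most $6C_0^2q^5r^2$. It is at most $r^2/2$ when $r\le c_2q^{-25/\eta}$, because $5+20/\eta\le25/\eta$. For small $c_2$, this condition on $r$ also ensures $\delta\le\delta_0$. Q.E.D.

## V. Conclusion

With the customary period $q=n$, the worst-case constant in the quadratic convergence of the Fletcher–Reeves reset method is exponential in $n$ as soon as $\kappa>2$. One large eigenvalue above a cluster of small ones is enough to cause this. By contrast, $\Delta(A)\le\kappa$ for equally spaced eigenvalues in $[1,\kappa]$.

For large $\kappa$, a polynomial constant for every spectrum requires a cycle longer by the factor $\pi^2\sqrt\kappa/(e\ln^2\kappa)$, and asymptotically this factor suffices. Replacing the stopping test of [8] by exact searches changes neither the base $\kappa-1$ nor the asymptotic critical period.

These results have limits. They concern the worst single cycle, and we do not claim that one run meets the worst case repeatedly. The examples of Section IV start at an exponentially small distance from $z$, and their objective is adapted to that distance. Theorem 4.1 is asymptotic, and its proof gives no practical value of $\kappa_0$. The exact powers of $n$ and $q$, the critical period for moderate $\kappa$, and the corresponding questions for the Polak–Ribière method are not settled here.
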